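# Beating 5/2 for the Swapping Problem with Drops

Claude

*Autonomous unpublished manuscript*

In the swapping problem, a vehicle of unit capacity must rearrange typed objects on the vertices of a symmetric metric space along a shortest route. Objects of some types may be dropped on the way and reloaded later. Anily and Hassin gave a polynomial algorithm with performance ratio $5/2$. For every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm with ratio $949/384+\varepsilon<2.472+\varepsilon$, for any number of types and any choice of the droppable ones. If every vertex other than the depot has to change its contents, the ratio is $115/48+\varepsilon<2.396+\varepsilon$. The algorithm improves the assignments by local search before patching them, so that the moves that carry objects also do part of the patching.

## 1. INTRODUCTION

Let $V$ be a set of $n$ vertices, one of which is the *depot*. Vertex $v$ holds an object of type $a_v$ and requires one of type $b_v$. Type $0$ stands for no object, and supply equals demand for each type. Put
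$$A_j=\{v: a_v=j\ne b_v\},\qquad B_j=\{v: b_v=j\ne a_v\}.$$
A vertex with $a_v=b_v$ is *idle*. Let $U$ consist of the depot and the non-idle vertices.

The nonzero types are divided into a set $S_d$ of droppable types and a set $S_n$ of non-droppable ones. A *route* is a closed walk from the depot along which a vehicle, carrying at most one object at a time, brings about the required state. A droppable object may be left temporarily at any vertex, idle or not, whatever else is stored there. The length of a shortest route is denoted by $OPT$.

**Assumption 1.1.** *The lengths $c(u,v)$ are nonnegative, rational and symmetric, and satisfy the triangle inequality. An object of type $j\in S_n$ can only be moved directly from $A_j$ to $B_j$.*

Thus, exchanging an object for an identical one at an idle vertex counts as a drop. This agrees with Anily and Hassin [4, Section 2], whose routes without drops have no use for idle vertices.

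Their algorithm solves an assignment problem between $A_j$ and $B_j$ for every $j$, at a total cost of at most $OPT$. It then patches the resulting cycles with a Christofides tour [9]. They prove a ratio of $5/2$ and show that it is tight for this algorithm [4, Theorems 3.5 and 3.6]. Using the tour of Karlin, Klein and Oveis Gharan [15] instead lowers the ratio by about $10^{-36}$. We know of no published improvement for the general problem other than those inherited in this way from the traveling salesman problem (TSP).

In this paper we obtain the ratio $949/384+\varepsilon$ under Assumption 1.1, and $115/48+\varepsilon$ when in addition $U=V$ (Theorem 4.5). The running time is polynomial for fixed $\varepsilon$.

Better ratios are known in special cases. Chalasani and Motwani [7] obtained $2$ for the simple swapping problem, which has two types. Frederickson, Hecht and Kim [11] obtained $9/5$ for the stacker crane problem, which has one object per type and no drops. Anily, Gendreau and Laporte treated the line [2] and, when all objects are droppable, trees [3]. A related problem is the ordered TSP. There, a ratio of $5/2$ was improved in [5, 6] and then in [1] by routing paths with prescribed ends through vertices that must be visited anyway. In our problem the ends of the paths must also be chosen, and a path can serve the vertices it passes only after its own origin has been reached.

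The saving in the patching is a submodular function of the assignments, of the kind used for Steiner trees by Zelikovsky [17]. Chekuri et al. [8] maximize submodular functions over perfect matchings by exchanges along alternating cycles, with a linear bound on the loss, and we use the same framework. They show that the general problem is equivalent, up to constants, to submodular orienteering. Most of our work goes into using the metric to find good exchanges.

We borrow three further devices. The gradually changing objective comes from Feldman [10], building on [16]. The shifting of scales is as in [13]. Closed curves are cut where they nearly touch themselves in [12]. Lemma 3.1 is in the spirit of Jones's theorem [14], which we do not use.

## 2. DROPS AND PLANS

A drop at $x$ lets the vehicle make an empty excursion to some $u\in U$ and back. We record this as a pair $(x,u)\in V\times U$, called a *stop*, with *station* $u$.

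**Definition 2.1.** *A trip of type $j\ge0$ is a sequence $p,(x_1,u_1),\dots,(x_k,u_k),q$ with $p\in A_j$ and $q\in B_j$, where $k=0$ if $j\in S_n$. It is direct if $k=0$. Its terminals are its origin $p$ and its destination $q$. A plan is a set of trips in which every non-idle vertex is an origin once and a destination once.*

Two consecutive members of a trip form a *step*. For computing lengths we read $p$ as $(p,p)$ and $q$ as $(q,q)$. A step from $(x,u)$ to $(x',u')$ has

- *link* $uu'$;
- *trunk length* $\operatorname{tr}=c(x,x')$;
- *span* $\ell=c(u,x)+c(x,x')+c(x',u')$;
- *surcharge* $\operatorname{sur}=\ell-\operatorname{tr}/2$, except that $\operatorname{sur}=0$ for the step of a direct trip;
- *price* $\pi=\operatorname{tr}+\operatorname{sur}$.

Hence $c(u,u')\le\ell\le\pi\le3\ell/2$. We extend $\operatorname{tr}$, $\operatorname{sur}$ and $\pi$ additively to trips and plans. The surcharge of a trip with stops is half its trunk length plus $2\sum_i c(x_i,u_i)$.

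Let $M\le OPT$ be the length of a minimum spanning tree of $U$. If $M=0$ the problem is trivial, so assume $M>0$. For a set $X$ of edges on $U$, let $M-f(X)$ be the least length of edges that must be added to $X$ to connect $U$. By Kruskal's algorithm, $f(X)$ is the integral over $t>0$ of the graphic rank of $X$ after all pairs at distance less than $t$ are contracted. So $f$ is monotone and submodular, with $0\le f\le M$. For a set $F$ of trips, $f(F)$ refers to its links.

**Lemma 2.2.** *From a plan $F$ one can construct in polynomial time a route of length at most $\pi(F)+M-f(F)+OPT/2$.*

*Proof.* The trips join, destination to origin, into closed *circuits*. Let $T$ be a set of edges of length $M-f(F)$ that connects $U$ together with the links. Declare the depot *reached* and apply two rules as long as possible:

- A vertex joined by $T$ to a reached vertex is reached.
- If a terminal of a circuit is reached, so are all its terminals and stations.

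If some vertex of $U$ remains unreached, some link has exactly one reached end. This end is a station $u_i$ of a trip whose terminals are unreached. Add to $T$ the edge from $u_i$ to the terminal of this trip that is nearer to $x_i$, cancel the excursion $x_i,u_i,x_i$, and resume. This happens at most once per trip. The trip's surcharge pays for the new edge and for its other excursions.

When all of $U$ is reached, add to $T$ a minimum perfect matching of its odd-degree vertices. These lie in $U$, which every route visits, so the matching costs at most $OPT/2$.

We now have closed walks of three kinds: Euler tours of the components of the enlarged $T$, excursions, and the trunks of the circuits. The first two kinds are traveled empty and can be started at any of their vertices. A circuit can be started by an empty vehicle at any of its terminals.

Each walk can be interrupted at any of its vertices with the vehicle empty, using a drop if the vertex is some $x_i$ of a loaded trip. Start at the depot. Whenever the vehicle is at a vertex where an unstarted walk can be started, run that walk recursively and then resume. By induction on the order of reaching, all of $U$ is visited. Hence every circuit is executed. ∎

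From now on let $\beta=1/2$ if $U=V$, and $\beta=3/4$ otherwise.

**Lemma 2.3.** *There are a plan $F^*$ with at most $n$ stops per trip, and a set $T^*$ of edges on $U$ that connects $U$ together with the links of $F^*$, such that*
$$2\operatorname{tr}(F^*)+\operatorname{sur}(F^*)+c(T^*)\le(2+\beta)\,OPT. \tag{2.1}$$

*Proof.* Take an optimal route. By conservation of objects [4, (2.2) and (2.3)], its edges of type $j\ge0$ split into *paths* that match $A_j$ to $B_j$, and closed walks, which we call *loops*. For $j\in S_n$ the paths are single edges and there are no loops.

If $U=V$, turn each path into a trip with a stop $(x,x)$ at each inner vertex, and let $T^*$ consist of the edges of the loops. The left side of (2.1) is then at most $\frac52OPT$.

In general, join the paths into circuits. If the depot is idle, add a circuit consisting of the depot alone. Since the route is connected, the circuits and loops can be arranged in a rooted tree as follows. The root is the circuit that has the depot as a terminal. Every other member $C$ *hangs* on its parent at a common vertex $x(C)$, of which we fix one occurrence on each of the two walks.

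In a nonroot circuit $C$, call a path containing that occurrence the *entry*, and the rest the *body*. The root is all body, and a loop is all entry. Let $\ell_b$ and $\ell_e$ be the total lengths of the bodies and the entries, so that $\ell_b+\ell_e=OPT$.

Replace the entry of each circuit by a direct trip. Its ends are also joined by the body, so these trips have total length at most $\min\{\ell_b,\ell_e\}$. Turn each path of a body into a trip, with stops chosen as follows.

Let $C$ hang on a body at $x$. Splice into $C$, recursively, all members that hang on entries. This gives a closed walk from $x$ in which whole bodies are separated by stretches of entries. Ignore this walk if it contains no body. Otherwise, replace each stretch between consecutive bodies by one edge of $T^*$.

The first and last stretches join $x$ to vertices of $U$; let $u$ be the nearer one. If $x$ is an inner vertex of a path of the parent's body, give that trip the stop $(x,u)$. If not, then $x\in U$, and we add $xu$ to $T^*$. In both cases the two stretches pay for $2c(x,u)$.

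Every vertex of $U$ is a terminal on some body, and all bodies are now connected to the root. Each entry edge was charged at most once. The left side of (2.1) is therefore at most
$$2\big(\ell_b+\min\{\ell_b,\ell_e\}\big)+\tfrac12\ell_b+\ell_e\le\tfrac{11}4(\ell_b+\ell_e),$$
because $\min\{\ell_b,\ell_e\}\le(\ell_b+7\ell_e)/8$.

Finally, in either case, delete any stop that repeats a station of its trip. This preserves connectivity and (2.1). ∎

## 3. CLUSTERS AND CONTACTS

Fix $\delta$ such that $1/\delta\ge25$ is an integer. All constants hidden in $O(\cdot)$ are absolute. Throughout this section, $F$ is a plan with $\pi(F)\le2\,OPT$.

The *$t$-clusters* are the components of $U$ under the links of $F$ and all pairs at distance less than $t$. Let $n_t$ be their number. A *$t$-forest* is a multiset of edges that is acyclic when the $t$-clusters are contracted.

The *levels* are the numbers $t=(1+\delta)^k\delta M/n$, $k=0,1,\dots$, for which $n_t\ge2$. Put $\omega_t=t-t/(1+\delta)$. Since $M-f(F)=\int_0^\infty(n_t-1)\,dt$,
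$$M-f(F)-2\delta M\le\sum_t\omega_t(n_t-1)\le M,\qquad \sum_t\omega_tn_t\le2M. \tag{3.1}$$
Likewise, if $X$ contains a $t$-forest $X_t$ for each level $t$, then
$$f(F\cup X)-f(F)\ge\sum_t\omega_t|X_t|. \tag{3.2}$$

Our aim is to recognize $t$-forests by tests on nearby edges only. The obstacle is that a cluster can have diameter much larger than $t$.

For $d\in\{\delta^{-1-3h}:0\le h<1/\delta\}$, put $\lambda=d/\delta^3$. A $t$-cluster is *small* if its diameter under $c$ is at most $dt$, and *large* otherwise. A large cluster is *medium* if its diameter is at most $\lambda t$. The medium ranges for different $d$ are disjoint. So we can fix $d$ such that the numbers $m_t$ of medium clusters satisfy $\sum_t\omega_tm_t\le2\delta M$.

A *contact* at level $t$ is a pair $xy$ of vertices in different large clusters with $c(x,y)\le4dt/\delta$. Let $\Gamma_t$ be a maximal $t$-forest of contacts. A contact $xy$ is *regular* if $\Gamma_t$ has an edge $x'y'$ such that $x'$ is in the cluster of $x$, $y'$ is in the cluster of $y$, and $c(x,x'),c(y,y')\le\lambda t$. Let $I_t$ be a maximal $t$-forest of irregular contacts.

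**Lemma 3.1.** $\sum_t\omega_t|I_t|=O(\delta)\,OPT$.

*Proof.* We show that irregular contacts allow a certain tree to be shortened by much more than their level.

Split the levels into $O(\delta^{-1}\log\lambda)$ subsequences in which consecutive ratios are at least $\lambda$. Fix one, $t_1<t_2<\cdots$. Let $Y_k$ consist of the ends of the edges of $\Gamma_t\cup I_t$ and a diametral pair of each large $t$-cluster, for all $t=t_j$ with $j\ge k$. Then $|Y_k|\le6\sum_{j\ge k}n_{t_j}$.

We construct trees $Q_k\supseteq Y_k$ such that, for $j\ge k$, each $t_j$-cluster meets $Q_k$ in a subtree or not at all. For $Q_1$, run Kruskal's algorithm on $U$ with the links of $F$ taken first. Then $c(Q_1)\le3\,OPT$.

Given $Q_k$, write $t=t_k$, $h=|I_t|$, $y=|Y_{k+1}|$ and $\rho=\lambda t/102$. Every contact is shorter than $\rho$. Let $Q'$ be a spanning tree of $Q_k\cup\Gamma_t$ that contains $\Gamma_t$ and all edges of $Q_k$ inside $t$-clusters. By the maximality of $\Gamma_t$, the fundamental cycle of each $e\in I_t$ passes between clusters only through $e$ and $\Gamma_t$. Call *relevant* the two end clusters of $e$ and, if this cycle meets other clusters, one of them. All relevant clusters are large.

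Let $G$ consist of $I_t$ and the least subtree of $Q'$ that contains $Y_{k+1}$, the ends of $I_t$, and the chosen diametral pairs of the relevant clusters. These at most $y+8h$ vertices, together with the branch vertices of the subtree, are the *nodes* of $G$. They divide $G$ into at most $17(y+h)$ paths, which we call *chains*.

A chain is *long* if its length is at least $\rho$. The components that remain when the long chains are removed are *blobs*. Each edge of $I_t$ lies in a blob, and
$$\sum_K \frac{c(K)}{\lambda t}\le\frac{y+h}6, \tag{3.3}$$
where $K$ ranges over the blobs. Contracting the blobs gives a connected multigraph whose edges are the long chains. Let it have cycle rank $\gamma$ and $\nu$ vertices of degree one. Counting degrees gives
$$\sum_{\deg K\ne2}\deg K\le6\gamma+4\nu.$$

Each cluster meets $G$ in a subtree. Let $z(K)$ count the relevant clusters whose subtree lies inside $K$. Unless it is medium, such a cluster contributes more than $\lambda t$ to $c(K)$. Hence $\sum z(K)\le m_t+\sum c(K)/(\lambda t)$.

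Any other relevant cluster meeting $K$ contains the first edge of a long chain at $K$. So at most $\deg K+z(K)$ relevant clusters meet $K$. The edges of $I_t$ in $K$ form a forest on these clusters, so if there are any, they number at most $\deg K+z(K)-1$.

Call $K$ *plain* if $\deg K=2$, $z(K)=0$, $c(K)<\lambda t$ and $K\cap Y_{k+1}=\emptyset$. A plain blob contains at most one $e\in I_t$. If the fundamental cycle of $e$ stayed inside $K$, it would meet only two clusters and be shorter than $\lambda t$. Then $e$ would be regular, which it is not. So $e$ separates the two long-chain ends within $K$. Deleting all of $I_t$ leaves $G$ connected, so at most $\gamma$ plain blobs contain an edge of $I_t$.

A blob of degree two that is not plain contains at most
$$1+z(K)\le2z(K)+c(K)/(\lambda t)+|K\cap Y_{k+1}|$$
edges of $I_t$. Adding up over all blobs and using (3.3),
$$h\le7\gamma+4\nu+2m_t+y+\tfrac12(y+h). \tag{3.4}$$

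Now delete $\gamma$ long chains so that the contracted graph becomes a tree. Also delete each of the original $\nu$ blobs of degree one that avoids $Y_{k+1}$, together with its chain. In all, at least $\gamma+(\nu-y)/2$ long chains are deleted. Let $Q_{k+1}$ be a spanning tree of the rest, which may be empty.

The added contacts lie inside $t_{k+1}$-clusters. So no simple path in $G$ leaves a cluster of a later level and returns to it, and $Q_{k+1}$ has the required property. Moreover,
$$\rho\big(\gamma+(\nu-y)/2\big)\le c(Q_k)-c(Q_{k+1})+8n_tdt/\delta.$$
Combining this with (3.4) gives
$$t\,h\le\frac{1632}{\lambda}\big(c(Q_k)-c(Q_{k+1})\big)+O(\delta^2)\,tn_t+11\,ty+4\,tm_t.$$

Sum over $k$. The first term telescopes, and $\sum_kt_k|Y_{k+1}|\le\frac{12}{\lambda}\sum_kt_kn_{t_k}$. Multiply by $\delta/(1+\delta)$ and sum over the subsequences. By (3.1) and the choice of $d$, the result is $O(\lambda^{-1}\log\lambda)\,OPT+O(\delta)M$. Since $\lambda\ge\delta^{-4}$, the lemma follows. ∎

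**Lemma 3.2.** *Let $X$ be the union of multisets $X_1,X_2,\dots$ of edges on $U$, each edge of length at most $t/\delta$. Suppose that each $X_b\cup I_t$ is a $t$-forest, and that ends of edges from different $X_b$ are more than $2\lambda t$ apart. Then $X$ contains a $t$-forest with at least $(1-\delta)|X|$ edges.*

*Proof.* View $X$ as a graph on the clusters. All edges at a small cluster belong to the same $X_b$. Arrange the clusters in layers by their graph distance, possibly infinite, from the set of large clusters. For some $k<1/\delta$, at most $\delta|X|$ edges join layers $k$ and $k+1$. Delete them. Each component beyond layer $k$ lies within one $X_b$, so it is acyclic.

In layers $0,\dots,k$, take a breadth-first forest rooted at the large clusters. Any other edge in these layers, with the root paths of its ends, forms a walk between two large clusters whose inner clusters are small. The walk therefore lies in one $X_b$, and its two end clusters are distinct.

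Its end vertices are at distance at most $(4k+1)dt$, so they form a contact. This contact is regular, since otherwise $I_t$ would connect the two clusters and $X_b\cup I_t$ would contain a cycle. Thus the edge determines an edge of $\Gamma_t$ joining the same two roots.

If two edges determined the same edge of $\Gamma_t$, their walks would have ends within distance $2\lambda t$. Both would lie in one $X_b$ and create a cycle there. Since $\Gamma_t$ is a $t$-forest, layers $0,\dots,k$ are acyclic too. ∎

## 4. POLYNOMIAL APPROXIMATIONS

For $\theta\in[0,1]$ we try to increase
$$\Psi_\theta(F)=\theta f(F)-\pi(F).$$
Let $F$ be as in Section 3. Order its trips, and let the *share* $s(g)$ be the increase of $f$ when trip $g$ is added to its predecessors. The shares sum to $f(F)$. By submodularity and (3.2), if we remove a set $Y$ of trips and add trips whose links contain $t$-forests $X_t$, the resulting plan $F'$ satisfies
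$$f(F')-f(F)\ge\sum_t\omega_t|X_t|-\sum_{g\in Y}s(g). \tag{4.1}$$

For each type $j$ we define a digraph $D_j$. Its nodes are $A_j$, $B_j$ and, if $j\notin S_n$, all stops. Its *forward arcs* are the possible steps, that is, all arcs from an origin or a stop to a stop or a destination. For each trip of $F$ of type $j$, it has a *backward arc* from the destination to the origin. The backward arcs of a closed walk divide it into trips.

Put $\Lambda=2\lambda\delta^{-3/\delta}$ and $\Omega=\Lambda/\delta$. Given a *shift* $\sigma\in\{0,\dots,1/\delta-1\}$, define for each integer $i$
$$\tau_i=\Omega^{\sigma+i/\delta},\qquad R_i=2\lambda\tau_i,\qquad H_i=\Lambda\tau_i.$$
*Class* $i$ is the interval $(\tau_i\Omega^{1-1/\delta},\tau_i]$. Each positive number lies outside the classes for exactly one shift. If $\ell$ is in class $i'$, then
$$\sum_{i<i'}H_i\le2\delta\ell. \tag{4.2}$$

A *marked walk* is a closed walk in some $D_j$, written as a sequence of at most $L=n(n+2)$ arcs, in which some forward arcs are *marks*. The span $\ell$ of a mark, also called its *weight*, must lie in a class. A mark *claims* a nonempty set of levels in $[\delta\ell,\ell]$. Let $\operatorname{cl}$ be the sum of $\omega_t$ over these levels, so that $\operatorname{cl}\le\ell$; for other arcs $\operatorname{cl}=0$. Because $\Omega>1/\delta$, each level can be claimed in only one class.

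The marks of class $i$ are divided into *blocks* of consecutive marks, subject to three conditions.

1. No mark of a higher class lies between two marks of a block.
2. A block has weight at most $2H_i/\delta$.
3. For every level $t$, the links of the marks in a block that claim $t$, together with $I_t$, form a $t$-forest.

The *value* of the walk is
$$\sum_{\text{forward}}\Big(\frac{\theta\operatorname{cl}-\operatorname{sur}}2-\operatorname{tr}\Big)+\sum_{\text{backward}}\big(\pi(g)-\theta s(g)\big), \tag{4.3}$$
where $g$ is the trip corresponding to the backward arc. Every term of the first sum is nonpositive. So a walk without backward arcs has value at most zero.

Let $b_i$ be the number of blocks of class $i$, reduced by one for the highest class present. The *score* is
$$\text{value}-C_0\,\delta\cdot(\text{total weight of the marks})-4\sum_iH_ib_i,$$
where $C_0$ is an absolute constant fixed in the proof of Lemma 4.2.

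**Lemma 4.1.** *For fixed $\delta$, a marked walk of maximum score, over all types and shifts, can be found in polynomial time.*

*Proof.* Only polynomially many classes can claim a level. The number of marks in a block, and of levels available to a mark, is bounded in terms of $\delta$.

For increasing $i$, tabulate the best score of an open walk with given end nodes, a given number of arcs, and marks of classes at most $i$, with every block charged. By condition 1, such a walk is a concatenation of blocks of class $i$ and walks using only lower classes. Each block consists of boundedly many marks separated by walks using only lower classes.

We enumerate these marks, their claims and the numbers of arcs between them. We then check conditions 2 and 3 and consult the previous table. Concatenations are optimized by dynamic programming on the number of arcs. Finally, for each $i$, take the best closed walk that has a block of class $i$ and none higher, and refund one block. Compare these with the best unmarked closed walk. ∎

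Different blocks may claim the same saving many times over. The next lemma shows that the factor $1/2$ in (4.3) is enough to allow for this.

**Lemma 4.2.** *From a marked walk of score $\xi>0$ one can construct in polynomial time a plan $F'$ with $\Psi_\theta(F')\ge\Psi_\theta(F)+\xi/L$.*

*Proof.* We cut the walk into a family of closed walks, erase some claims, and give some trips a color, $0$ or $1$. The classes are processed from the highest down. Let $k_i$ be the original number of marks of classes above $i$. Before class $i$ is processed, the following hold.

(a) Every walk has a backward arc, and its marks of classes at most $i$ are unchanged.

(b) All remaining claims of higher classes lie on colored trips. For each walk, color and level $t$ claimed in those classes, the corresponding links form a $t$-forest.

(c) At most $k_i$ cuts have been made, and at most $k_i$ trips are colored.

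While processing class $i$, we write $\tau,R,H$ without subscripts, and "mark" means a mark of class $i$. Let $N$ be the total weight of the marks. To *kill* a mark is to erase its claims, which lowers the value by at most its weight. A killed mark keeps its place and weight, and the other marks are *live*. The *separation* of two places in a sequence is the weight of the marks strictly between them.

*Step 1: preparation.* A *break* is a pair of consecutive marks of a walk that belong to different blocks. Each earlier cut created at most one break, so there are at most $b_i+k_i$. Kill all marks at separation less than $H$ from a break, at a cost of at most $4H$ per break. Live marks of one walk that belong to different blocks now have separation at least $H$.

The weight of a trip is the total weight of its marks. Choose $\kappa\in\{R\delta^{-3h}:0\le h<1/\delta\}$ so that the trips of weight in $(\kappa,\kappa\delta^{-3}]$ weigh at most $\delta N$ in total, and kill their marks. Put $r=\kappa/\delta$, so that $\tau\le r$ and $r/\delta^2\le H$. Call a trip *light* if it weighs at most $\kappa$, and *heavy* if it weighs more than $r/\delta^2$.

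Kill the marks of colored light trips, at a cost of at most $Hk_i$. On heavy trips, kill the marks whose separation from either end, measured along the trip, is less than $2r/\delta$. This costs at most $6\delta N$. Give color $0$ to the uncolored heavy trips.

Every live mark is now either *deep*, on a colored heavy trip, or *shallow*, on an uncolored light trip. We refer to the walks at this point as the *input*.

*Step 2: cutting.* Two live marks of one walk *clash* if they belong to different blocks, their links have ends within distance $R$, and their trips do not carry two different colors.

Scan each walk from left to right. Suppose the current mark $e'$ clashes with an earlier mark $e$ of what remains of the walk, at separation at least $r$. We then make a *cut*, as follows.

- Kill $e$ and $e'$. If either was shallow, kill all marks of its trip.
- If just one of the two trips is colored, give its color to the other.
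- Exchange the heads of $e$ and $e'$. The affected trips inherit the common color, if there is one.

The exchange splits off a closed walk, called a *piece*. It consists of the arc from the tail of $e'$ to the head of $e$, followed by the arcs between $e$ and $e'$. In the remainder, the arc from the tail of $e$ to the head of $e'$ replaces the removed part. For the rest of this class, these two arcs take the places and weights of $e$ and $e'$, respectively, as killed marks. A walk without backward arcs is treated for the moment as a single trip.

The new arcs belong to $D_j$ and have span at most $R+4\tau$. So a cut costs $O(\kappa)$. It removes weight at least $r$ from the remainder, so all cuts together cost $O(\delta N)$.

A deep mark never changes color, and the trip of a live shallow mark is never touched. Also, two marks that end in the same walk have the separation they had when the later one was scanned. Consequently, any two marks that still clash have separation less than $r$.

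*Step 3: removing the clashes.* Each cut defines an interval $[e,e')$ of the input, of weight at least $H$. Any two of these intervals are nested or disjoint, so at most $N/H$ of them are minimal. The *gaps* of a resulting walk are the maximal intervals that were cut out of it. Two clashing marks had separation at least $H$ in the input, so they lie on opposite sides of a gap.

Counting leaves in the forest of intervals shows that the walks with two or more gaps have at most $2N/H$ gaps in all. At most $N/H$ remainders have exactly one gap. At most $\delta N/r$ pieces have one gap and weight at least $r/\delta$. Before each of these gaps, kill the marks at separation less than $r$ from it. This removes all clashes in those walks, at a cost of at most
$$2r\,(3N/H+\delta N/r)=O(\delta N).$$

Clashes remain only in pieces with one gap and weight less than $r/\delta$. Such a piece has two *sides*, each an interval of the input, joined by two new arcs. Clashes occur only between the sides.

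If a side contains a live deep mark, then by Step 1 the whole side lies on that mark's input trip. If both sides do, the piece has no backward arc. Otherwise, the live marks of at least one side are all shallow. The trip of a live shallow mark is untouched, so it lies within one side. We can therefore color these trips so that the live marks of one side have color $0$ and those of the other have color $1$.

Give color $0$ to all other uncolored trips with live marks. Discard all walks without backward arcs, which does not lower the total value. No clashes are left.

*Step 4: forming forests.* Fix a walk, a color and a level $t$ claimed in class $i$. The corresponding links have length at most $t/\delta$, and $2\lambda t\le R$. By condition 3 and the absence of clashes, Lemma 3.2 applies to these links, grouped by blocks. Erase at most a fraction $\delta$ of these claims so that a $t$-forest remains. The total cost is at most $\delta N$.

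Properties (a) and (b) now hold for the next class, since cuts only divide the higher claims among more walks and preserve their colors. For (c), each cut kills live marks, and each newly colored trip is an input trip that contains a mark. Exchanging heads does not change the number of colored trips, apart from the discarded ones.

Processing class $i$ has cost at most $O(\delta N)+4H_ib_i+5H_ik_i$. By (4.2), $\sum_iH_ik_i$ is at most $2\delta$ times the original weight of all marks. So for a sufficiently large absolute constant $C_0$, the final family has total value at least $\xi$.

Split any walk that repeats a backward arc at two occurrences of that arc, until no repetition remains. This preserves the trips, the total value and property (b). There are at most $L$ arcs in all, so some walk $Z$ has value at least $\xi/L$.

For $\chi\in\{0,1\}$, form a plan $F^\chi$ as follows. Remove from $F$ the trips corresponding to the backward arcs of $Z$. Add the trips of $Z$ of color $\chi$, and add a direct trip in place of each other trip of $Z$. By (4.1) and the triangle inequality,
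$$\Psi_\theta(F^\chi)-\Psi_\theta(F)\ge\sum_{\text{color }\chi}(\theta\operatorname{cl}-\operatorname{sur})-\sum_{\text{forward}}\operatorname{tr}+\sum_{\text{backward}}\big(\pi(g)-\theta s(g)\big).$$
The average of the right side over $\chi$ is at least the value of $Z$. Take the better of the two plans. ∎

**Lemma 4.3.** *If no marked walk has score above $\delta M/n$, then*
$$3\theta f(F)-2\pi(F)\ge\theta M-(2+\beta)\,OPT-O(\delta)\,OPT.$$

*Proof.* Take $F^*$ and $T^*$ from Lemma 2.3, and note that $\pi(F^*)\le3\,OPT$. The steps of $F^*$ and all the backward arcs form at most $n$ closed walks in the digraphs $D_j$, each with at most $L$ arcs. Choose the shift so that the steps whose spans lie outside the classes have total span at most $\delta\pi(F^*)$.

For each level $t$, extend $I_t$ to a spanning tree on the $t$-clusters, using links of $F^*$ and edges of $T^*$. Every edge used has length at least $t$. Let a step claim $t$ if its link is used, its span $\ell$ lies in a class, and $t\ge\delta\ell$. The sum of $\omega_t$ over all levels $t\le x$ is at most $x$. Hence, by (3.1) and Lemma 3.1, the total claim is at least
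$$\sum_t\omega_t\big(n_t-1-|I_t|\big)-c(T^*)-2\delta\pi(F^*)\ge M-f(F)-c(T^*)-O(\delta)\,OPT.$$

Form the blocks of class $i$ greedily. Close a block when its weight reaches $H_i/\delta$, when a higher mark occurs, or when the walk ends. Conditions 1–3 then hold. In a walk whose marks of class $i$ weigh $N_i$, and which has $k_i$ higher marks, we have $b_i\le\delta N_i/H_i+2k_i$. By (4.2), the values exceed the scores by $O(\delta)\,OPT$ in total.

The scores sum to at most $\delta M$, so
$$\tfrac12\Big(\theta\big(M-f(F)-c(T^*)\big)-\operatorname{sur}(F^*)\Big)-\operatorname{tr}(F^*)+\pi(F)-\theta f(F)\le O(\delta)\,OPT.$$
Multiply by two and apply (2.1), using $\theta\le1$. ∎

**Algorithm 4.4.**

4.4.1. Solve a minimum cost assignment problem between $A_j$ and $B_j$ for every $j\ge0$. Let $F=F_0$ be the resulting plan of direct trips.

4.4.2. For $\theta=\delta,2\delta,\dots,1$ in turn, do the following. As long as Lemma 4.1 finds a marked walk for $F$ of score above $\delta M/n$, replace $F$ by the plan given by Lemma 4.2.

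4.4.3. Convert $F$ into a route by Lemma 2.2.

Let $APX$ denote the length of this route.

**Theorem 4.5.** *Suppose Assumption 1.1 holds, and fix $\varepsilon>0$. For sufficiently small $\delta$, depending only on $\varepsilon$, Algorithm 4.4 runs in polynomial time and*
$$APX\le\Big(\frac{949}{384}+\varepsilon\Big)OPT.$$
*If no vertex other than the depot is idle, then*
$$APX\le\Big(\frac{115}{48}+\varepsilon\Big)OPT.$$

*Proof.* By [4, Theorem 3.2], the optimal assignments cost $\pi(F_0)\le OPT$. The quantity $\Psi_\theta(F)$ decreases neither when $F$ is replaced nor when $\theta$ grows. Every plan has price at least $\pi(F_0)$. Hence, throughout the algorithm,
$$-\pi(F_0)\le\Psi_\theta(F)\le M-\pi(F_0).$$
The lower bound gives $\pi(F)\le2\,OPT$, as Section 3 requires. The two bounds together show that there are at most $nL/\delta$ replacements. Thus the running time is polynomial.

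Scale the lengths so that $OPT=1$. Let $F_k$ be the plan at the end of the round with $\theta=\theta_k=k\delta$. Put $\Phi_k=\theta_k^2\,\Psi_{\theta_k}(F_k)$, so that $\Phi_0=0$. Then
$$\Phi_{k+1}\ge\theta_{k+1}^3f(F_k)-\theta_{k+1}^2\pi(F_k)\ge\Phi_k+\delta\theta_k\big(3\theta_kf(F_k)-2\pi(F_k)\big)-2\delta^2.$$
The expression in parentheses is at least $2\Psi_{\theta_k}(F_k)\ge-2$. For $k\ge1$, Lemma 4.3 shows that it is also at least $\theta_kM-2-\beta-O(\delta)$. Summing over $k$, the final plan satisfies
$$f(F)-\pi(F)\ge-1+\int_0^1\theta\max\{0,\theta M-\beta\}\,d\theta-O(\delta).$$
By Lemma 2.2,
$$APX\le\frac32+M-\int_0^1\theta\max\{0,\theta M-\beta\}\,d\theta+O(\delta).$$
The right side increases with $M$, and $M\le1$. Therefore
$$APX\le\frac52-\Big(\frac13-\frac\beta2+\frac{\beta^3}6\Big)+O(\delta).$$
The term in parentheses equals $11/384$ for $\beta=3/4$ and $5/48$ for $\beta=1/2$. ∎

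## 5. FINAL REMARKS

We do not claim that either ratio is tight. Neither reaches the ratios already known for the simple swapping and stacker crane problems. The degree of the polynomial bounding the running time grows very quickly with $1/\varepsilon$, so the algorithm is of theoretical interest only.

The optimal route enters the analysis only through Lemma 2.3 and through the bounds on $M$, on the assignments and on the matching. A smaller $\beta$ in (2.1) would therefore improve Theorem 4.5 directly. In the general case, one half of $\beta=3/4$ pays for reaching a terminal of a circuit that is first met at a station. The remaining quarter pays for drops at idle vertices. It would be interesting to avoid either charge, and to know whether the general problem admits a ratio of $2$.
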